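# Checking weak optimality of one coordinate in interval convex quadratic programs: ∃ℝ-completeness and a tractable case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that deciding whether an interval convex quadratic program has a weakly optimal solution whose first coordinate equals, or is at most, a given number is complete for the existential theory of the reals. This holds without constraints, for an exact linear term, and for inverse nonnegative interval Hessians in any fixed neighbourhood of the identity. For such data, the solutions attaining a coordinate bound can form any nonempty compact semialgebraic set, up to homeomorphism. In contrast, for unconstrained programs whose interval Hessian is positive definite and has a diagonal center, we compute the exact coordinate bounds in polynomial time. This is a symmetric counterpart of the Hansen–Bliek–Rohn theorem. Two examples illustrate the results.

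**MR Subject Classification:** 65G40, 90C20, 68Q17.

**Keywords:** interval convex quadratic program, weakly optimal solution, symmetric solution set, existential theory of the reals.

## §1 Introduction

Much of the work on interval convex quadratic programming (IvCQP) concerns the range of optimal values, see e.g. [6, 9]. Xia et al. [17] turned to optimal solutions and asked how to check whether a given vector is optimal for some, or for every, scenario. For interval linear programs, Rada et al. [13] reduced weak optimality to finitely many linear systems and proved it NP-hard. These tests need the entire vector. We ask which values a single decision variable can take at an optimum.

Without constraints, the weakly optimal solutions form the *symmetric solution set* of an interval linear system. Alefeld et al. [2] and Hladík [5] described this set by linear and quadratic inequalities. Computing its bounds is NP-hard [15], and they need not be attained at endpoint data, see [16]. Arbitrary linear dependencies between coefficients are known to produce arbitrary semialgebraic shapes after projection [3]. To our knowledge, the effect of symmetry alone on the exact complexity has not been determined.

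If the entries of the matrix vary independently, the solution set is polyhedral in each orthant, so the decision problem belongs to NP. Two classical classes are even solvable in polynomial time: inverse nonnegative matrices, which include M-matrices [7, 11], and H-matrices with a diagonal center, by the Hansen–Bliek–Rohn theorem [12, 14].

We show that symmetry affects these two classes very differently. In Section 3, we prove that the inverse nonnegative class becomes ∃ℝ-complete, and that even M-matrices become NP-hard. Thus, unless NP = ∃ℝ, the question has no characterization by a choice among polynomial-size linear systems, such as one system per sign vector. We also obtain a universality theorem in the spirit of Mnëv [10], which needs no complexity assumption. In Section 4, we prove that the unconstrained positive definite problem with a diagonal center remains polynomial. Section 5 contains examples.

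## §2 Preliminaries

An interval matrix is a set $\mathbf Q=[\underline Q,\overline Q]$, with center $Q_c$ and radius $Q_\Delta$. Inequalities and absolute values are entrywise, and $\preceq$ is the positive semidefinite order. We write $e$ for the all-ones vector and $T_z=\operatorname{diag}(z)$. All input data are rational.

The IvCQP problem is the family
$$\min\ \tfrac12x^T\mathbf Qx+\mathbf c^Tx\quad\text{s.t. } x\in M(\mathbf A,\mathbf b).\tag{1}$$
The constraints are either absent or have one of the canonical forms

(A) $\mathbf Ax=\mathbf b,\ x\ge0$;  (B) $\mathbf Ax\le\mathbf b$;  (C) $\mathbf Ax\le\mathbf b,\ x\ge0$.

We assume that $\underline Q$ and $\overline Q$ are symmetric and that every symmetric $Q\in\mathbf Q$ is positive semidefinite. A matrix $Q\in\mathbf Q$ defines the same objective as $(Q+Q^T)/2\in\mathbf Q$. Hence nothing is lost by taking a *scenario* to be a choice of data with symmetric $Q$.

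**Definition 2.1.** A vector is *weakly optimal* if it is optimal for some scenario. The set of these vectors is denoted by $S$. Its *exact bounds* are $\underline x_i=\inf_{x\in S}x_i$ and $\overline x_i=\sup_{x\in S}x_i$.

Without constraints, $x\in S$ if and only if $Qx+c=0$ for some scenario. For a fully given $x$, this is a linear system in $(Q,c)$ and can be checked in polynomial time.

The class ∃ℝ consists of the problems reducible in polynomial time to the solvability of a system of polynomial equations and inequalities over $\mathbb R$. It contains NP. We use two known results.

**Theorem 2.1** ([1]). *It is ∃ℝ-complete to decide whether a system of equations of the types $X=1$, $X+Y=Z$, $XY=1$ has a solution with all variables in $[1/2,2]$.*

After an affine change of variables, it follows that deciding whether rational polynomials of degree at most two have a common zero in $[-1,1]^d$ is ∃ℝ-hard.

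**Theorem 2.2** ([8], see also [7]). *If $\underline Q^{-1}\ge0$ and $\overline Q^{-1}\ge0$, then every $Q\in\mathbf Q$ is invertible and $Q^{-1}\ge0$.*

Block elimination gives the following standard formulas.

**Lemma 2.1.** *Let $Q=\begin{pmatrix}a&-r^T\\-r&E\end{pmatrix}$ be symmetric positive definite and let $c=\begin{pmatrix}c_1\\-f\end{pmatrix}$. Then $\Delta=a-r^TE^{-1}r>0$, and $x=(x_1,x')=-Q^{-1}c$ satisfies*
$$x_1=\frac{r^TE^{-1}f-c_1}{\Delta},\qquad x'=E^{-1}(f+x_1r).\tag{2}$$
*Moreover,*
$$Q^{-1}=\begin{pmatrix}0&0\\0&E^{-1}\end{pmatrix}+\frac1\Delta\begin{pmatrix}1\\E^{-1}r\end{pmatrix}\begin{pmatrix}1\\E^{-1}r\end{pmatrix}^T.\tag{3}$$

## §3 Checking one coordinate of a weakly optimal solution

Throughout this section, a rational $\varepsilon\in(0,1/2]$ is fixed. Constants in $O(\cdot)$ depend only on $\varepsilon$. For vectors and matrices, this notation refers to $\|\cdot\|_\infty$.

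**Theorem 3.1.** *Let $V$ be the set of common zeros in $[-1,1]^d$ of finitely many rational polynomials. There is an unconstrained problem (1) with the following properties.*

*(i) The vector $\mathbf c$ is exact, and each row of $\mathbf Q$ contains at most one nondegenerate interval. Every $Q\in\mathbf Q$ satisfies $\|Q-I\|_\infty\le\varepsilon$ and $Q^{-1}\ge0$.*

*(ii) Every $x\in S$ satisfies $x_1\ge0$.*

*(iii) An affine map with rational coefficients restricts to a homeomorphism from $S_0=\{x\in S:x_1=0\}$ onto $V$. Each point of $S_0$ is optimal for exactly one scenario.*

*If the polynomials have degree at most two, the problem can be constructed in polynomial time.*

The main ingredient is a system of order four. A linear function of its solution is minimized along an entire arc of scenarios, and on this arc two different right-hand sides produce the same hyperbola. Put $\sigma(s)=(s,1/s)^T$.

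**Lemma 3.1.** *There exist*

- *a rational $\lambda\in(0,1)$ and a rational $4\times4$ interval matrix $\mathbf H$, whose symmetric members are parametrized homeomorphically as $H(s,t)$ with $s,t\in J=[1-\lambda,1+\lambda]$;*
- *data $u,v,y^0,z^0\in\mathbb Q^4$, $L\in\mathbb Q^{2\times4}$, $g\in\mathbb Q$ and $C>0$;*
- *a function $\delta(s,t)$ that vanishes exactly when $s=t$,*

*such that, for all $s,t\in J$, the matrix $H=H(s,t)$ and the vectors $y=H^{-1}u$, $z=H^{-1}v$ satisfy:*

*(a) $H\le I$, $\|H-I\|_\infty\le\varepsilon/3$, and each row of $\mathbf H$ has one nondegenerate interval;*

*(b) $y>0$ and $z_1,z_2>0>z_3,z_4$;*

*(c) $u^Tz\ge g+\delta^2$, with equality when $s=t$;*

*(d) $\|L(y-y^0)-\sigma(s)\|_2\le C|\delta|$ and $\|L(z-z^0)-\sigma(s)\|_2\le C|\delta|$.*

**Proof.** Put
$$\theta=\frac\varepsilon9,\qquad\gamma=\frac{2\theta}{1+\theta^2},\qquad\mu=\frac{1-\theta^2}{1+\theta^2}.$$
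Then $\mu=1-\gamma\theta$, $\theta\mu=\gamma-\theta$ and $\mu^2=1-\gamma^2$. For $0<p,q<\theta$, let
$$H=\begin{pmatrix}1&-\gamma&-p&0\\-\gamma&1&0&-q\\-p&0&1&-\gamma\\0&-q&-\gamma&1\end{pmatrix},\qquad u=\begin{pmatrix}1\\-\theta\\0\\0\end{pmatrix},\qquad\tau=\frac{p+q}{\mu^2+pq}.$$
We have $\|H-I\|_\infty<3\theta$ and $0<\tau<1/8$. Set $l_1=(-\theta,1,0,0)^T$, $l_2=(0,0,-\theta,1)^T$ and $\rho_i=l_i^Ty$.

Adding and subtracting the equations of $Hy=u$ gives
$$\begin{pmatrix}1\mp p&-\gamma\\-\gamma&1\mp q\end{pmatrix}\begin{pmatrix}y_1\pm y_3\\y_2\pm y_4\end{pmatrix}=\begin{pmatrix}1\\-\theta\end{pmatrix}.$$
The determinant is $(\mu^2+pq)(1\mp\tau)$. By Cramer's rule, $\rho_1\pm\rho_2=\pm\theta\tau/(1\mp\tau)$, that is,
$$\rho_1=\frac{\theta\tau^2}{1-\tau^2},\qquad\rho_2=\frac{\theta\tau}{1-\tau^2}.\tag{4}$$
The definition of $\rho_i$ and the first and third equations of $Hy=u$ yield
$$y_2=\theta y_1+\rho_1,\quad y_4=\theta y_3+\rho_2,\quad\mu y_1-py_3=1+\gamma\rho_1,\quad\mu y_3-py_1=\gamma\rho_2.\tag{5}$$
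Since $0<p<\mu$, it follows that $y>0$.

Let $\Phi=\operatorname{diag}(\theta^2,1,-\theta^2,-1)$. The key fact is that $p$ and $q$ cancel in
$$H\Phi+\Phi H=2(l_1l_1^T-l_2l_2^T).$$
As $\Phi u=-\theta l_1$, applying this identity to $y$ gives
$$H\Phi y=(2\rho_1+\theta)l_1-2\rho_2l_2=\frac{\theta\,[(1+\tau^2)l_1-2\tau l_2]}{1-\tau^2}=:v(\tau).\tag{6}$$

We now choose the parametrization. Let $\pi(a)=\mu(a-1)/(a+1)$ and $\omega=1+\theta$, and put
$$p=\pi(\omega s),\qquad q=\pi(\omega/t).$$
Since $0<\pi(\omega)<\theta$, for small rational $\lambda$ this maps $J^2$ homeomorphically onto a rational box in $(0,\theta)^2$. This box defines $\mathbf H$, and (a) holds.

Substitution gives $\tau=\pi(\omega^2s/t)/\mu^2$. Thus $\tau$ equals $\tau_0=\pi(\omega^2)/\mu^2$ exactly when $s=t$. Define
$$\delta=\theta(\tau-\tau_0),\qquad v=v(\tau_0),\qquad g=-\frac{\theta^2\tau_0^2}{1-\tau_0^2}.$$
By the symmetry of $H$ and (4),
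$$u^Tz=v^Ty=\frac{\theta^2[(1+\tau_0^2)\tau^2-2\tau_0\tau]}{(1-\tau_0^2)(1-\tau^2)}=g+\frac{\delta^2}{(1-\tau_0^2)(1-\tau^2)},\tag{7}$$
which proves (c). By (6),
$$z-\Phi y=H^{-1}(v(\tau_0)-v(\tau))=O(|\delta|).\tag{8}$$
At $s=t=1$, the vector $z=\Phi y$ has the signs required in (b). By continuity, (b) holds on $J^2$ after decreasing $\lambda$.

Finally, $1/(\mu\mp p)=(1+(\omega s)^{\pm1})/(2\mu)$, so (5) gives
$$y_1\pm y_3=\frac{1+\gamma(\rho_1\pm\rho_2)}{2\mu}\,\bigl(1+(\omega s)^{\pm1}\bigr).$$
The first factor is positive. Replacing $\tau$ by $\tau_0$ here and in (5), we obtain
$$y=y^0+s\,k_++s^{-1}k_-+O(|\delta|),\tag{9}$$
where $y^0$ is rational and $k_\pm$ are nonzero rational multiples of $(1,\theta,\pm1,\pm\theta)^T$.

The vectors $\Phi k_\pm$ are nonzero multiples of $(\theta,1,\mp\theta,\mp1)^T$. Since $\theta^2\ne1$, the vectors $k_+,k_-,\Phi k_+,\Phi k_-$ form a basis. Define $L$ by
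$$Lk_+=L\Phi k_+=(1,0)^T,\qquad Lk_-=L\Phi k_-=(0,1)^T,$$
and put $z^0=\Phi y^0$. Then (d) follows from (8) and (9). □

The next lemma expresses multiplication through addition and inversion, an idea also used in [1]. For $s\in J^N$, let $\sigma(s)\in\mathbb R^{2N}$ consist of the blocks $\sigma(s_k)$.

**Lemma 3.2.** *For $V$ as in Theorem 3.1, there are $N\ge d$, $R\in\mathbb Q^{m\times2N}$ and $h\in\mathbb Q^m$ such that $s\mapsto((s_i-1)/\lambda)_{i\le d}$ is a bijection from*
$$Z=\{s\in J^N:R\sigma(s)=h\}$$
*onto $V$. For polynomials of degree at most two, the construction takes polynomial time.*

**Proof.** Introduce variables for monomials, so that all equations become quadratic. Next introduce variables for half-sums and squares, and use
$$X_iX_j=2\Bigl(\frac{X_i+X_j}2\Bigr)^2-\frac{X_i^2+X_j^2}2.$$
Only linear equations and equations $X_k=X_i^2$ remain. For each of the latter, add variables $X'=-X_i$ and $X''=-\lambda X_k$. All new variables are determined by the original ones and lie in $[-1,1]$.

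Substitute $s=1+\lambda X$ for every variable. Then
$$\frac1{s_i}+\frac1{s'}=\frac2{1-\lambda^2X_i^2},\qquad\frac2{s''}=\frac2{1-\lambda^2X_k}.$$
Hence $X_k=X_i^2$ is equivalent to $1/s_i+1/s'=2/s''$. All equations are now linear in $\sigma(s)$. □

**Proof of Theorem 3.1.** Take $R,h$ from Lemma 3.2, scaled so that the absolute values of all their entries sum to at most one. Put
$$n=1+4N+m,\qquad\eta=\kappa/n,\qquad\alpha=\kappa\eta^2,$$
where $\kappa>0$ is a sufficiently small rational constant depending only on $\varepsilon$.

*Construction.* Take $N$ independent copies of the system in Lemma 3.1, with parameters $(s_k,t_k)$. A hat denotes the corresponding block diagonal matrix or stacked vector. In particular, $\hat\delta=(\delta(s_k,t_k))_{k\le N}$. Let $W=\alpha R\hat L$ and
$$E=\begin{pmatrix}\hat H&W^T\\W&I\end{pmatrix},\quad u^*=\begin{pmatrix}\hat u\\W\hat y^0+\alpha h\end{pmatrix},\quad v^*=\begin{pmatrix}\hat v\\W\hat z^0+\alpha h\end{pmatrix},\quad j=\begin{pmatrix}0\\e\end{pmatrix}.$$
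The vector $Ej=(W^Te,e)$ does not depend on $(s,t)$. Hence neither do
$$r=\eta(u^*+Ej),\qquad f=v^*+Ej,\qquad c_1=\eta\bigl(Ng+j^T(u^*+v^*)+j^TEj\bigr).$$
Define $Q$ and $c$ as in Lemma 2.1, with $a=1$. As $(s,t)$ ranges over $J^{2N}$, the matrix $Q$ ranges over exactly the symmetric members of an interval matrix $\mathbf Q$ with at most one nondegenerate interval per row. These data are computed from $R,h$ in polynomial time.

*Proof of (i).* The first row of $Q-I$ has absolute sum $O(\eta n)=O(\kappa)$. Every other row has absolute sum at most $\varepsilon/3+O(\kappa)$. Thus $\|Q-I\|_\infty\le\varepsilon$ throughout $\mathbf Q$. In each scenario, therefore,
$$Q\succeq\tfrac12I,\qquad\|E^{-1}\|_\infty\le2,\qquad\tfrac12\le\Delta\le1.$$
Since $W$ and $W^T$ are $O(\alpha)$,
$$E^{-1}=\operatorname{diag}(\hat H^{-1},I)+O(\alpha),\quad\eta^{-1}E^{-1}r=\binom{\hat y}{e}+O(\alpha),\quad E^{-1}f=\binom{\hat z}{e}+O(\alpha).\tag{10}$$
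By (a) and the Neumann series, $\hat H^{-1}\ge0$. So all entries of $E^{-1}$ are at least $-O(\kappa)\eta^2$. By (b) and compactness of $J^2$, all entries of $E^{-1}r$ are at least $c_0\eta$, with $c_0>0$ depending only on $\varepsilon$.

For small $\kappa$, formula (3) now gives $Q^{-1}>0$ in every scenario. Both $\underline Q$ and $\overline Q$ are scenario matrices, so Theorem 2.2 completes the proof of (i).

*Proof of (ii).* Put $F=u^{*T}E^{-1}v^*-Ng$. By (2) and the choice of $c_1$,
$$x_1=\eta F/\Delta.\tag{11}$$
Define
$$K=I-W\hat H^{-1}W^T,\qquad\xi=W(\hat y-\hat y^0)-\alpha h,\qquad\zeta=W(\hat z-\hat z^0)-\alpha h.$$
Block elimination gives
$$E^{-1}v^*=\begin{pmatrix}\hat z+\hat H^{-1}W^TK^{-1}\zeta\\-K^{-1}\zeta\end{pmatrix},\qquad F=(\hat u^T\hat z-Ng)+\xi^TK^{-1}\zeta.\tag{12}$$
The matrix $K^{-1}$ is a principal block of $E^{-1}$, and $K\preceq I$. Hence $I\preceq K^{-1}\preceq2I$, and polarization yields
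$$\xi^TK^{-1}\zeta\ge\tfrac14\|\xi+\zeta\|_2^2-\tfrac12\|\xi-\zeta\|_2^2.$$
By (d) and $\|R\|_2\le1$, both $\xi$ and $\zeta$ lie within Euclidean distance $\alpha C\|\hat\delta\|_2$ of $\alpha(R\sigma(s)-h)$. Using (c), and taking $\kappa$ so small that $\alpha C\le1/2$, we obtain
$$F\ge\tfrac12\|\hat\delta\|_2^2+\tfrac14\|\xi+\zeta\|_2^2.\tag{13}$$
Together with (11), this proves (ii).

*Proof of (iii).* We claim that $x_1=0$ if and only if $s=t\in Z$.

"Only if": By (13), $\hat\delta=0$ and $\xi+\zeta=0$. The first equality gives $s=t$ and $\xi=\zeta=\alpha(R\sigma(s)-h)$. The second then gives $s\in Z$.

"If": Here $\hat\delta=0$ and $\xi=\zeta=0$. Thus $F=0$ by (c) and (12).

For these scenarios, (2) and (12) give $x=(0,\hat z,e)$. By (d), $\hat L(\hat z-\hat z^0)=\sigma(s)$. Therefore $s$, and with it the scenario, is recovered from $x$ by a rational affine map. Composing with the map of Lemma 3.2 gives an affine bijection $S_0\to V$. It is a homeomorphism because $S_0$ is compact. □

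**Theorem 3.2.** *Given problem (1) and a rational number $t$, each of the following questions is ∃ℝ-complete:*

*(P1) Is there a weakly optimal solution with $x_1=t$?*

*(P2) Is there a weakly optimal solution with $x_1\le t$?*

*This holds for each of the forms (A), (B) and (C). It also holds for unconstrained problems satisfying Theorem 3.1(i).*

**Proof.** The Karush–Kuhn–Tucker conditions characterize optimality in every scenario. Together with the interval bounds and $Q=Q^T$, they form a polynomial system in the data, the solution and the multipliers. Hence both questions belong to ∃ℝ.

For the instances of Theorem 3.1 and $t=0$, both questions are equivalent to $V\ne\emptyset$. By Theorem 2.1, this proves hardness without constraints. Adding $0^Tx\le0$ gives form (B).

For (A) and (C), note that $F=O(n)$, so $x_1=O(\kappa)$ by (11). By (2) and (10), $x'=(\hat z,e)+O(\kappa)$. In view of (b) and (ii), for small $\kappa$ there is a known diagonal sign matrix $T$ with $Tx\ge0$ for all $x\in S$. Replace $(\mathbf Q,c)$ by $(T\mathbf QT,Tc)$. All unconstrained minimizers are now nonnegative, and their first coordinates are unchanged. Adding $x\ge0$ and a trivial equation or inequality therefore changes nothing. □

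**Corollary 3.1.** *Among unconstrained problems satisfying Theorem 3.1(i):*

*(1) the set of weakly optimal solutions attaining $\underline x_1$ can be homeomorphic to any given nonempty compact semialgebraic set;*

*(2) for any real algebraic number $\chi$, the bound $\underline x_1$ can be attained in exactly one scenario, whose entries generate a field containing $\chi$.*

**Proof.** (1) By the triangulation theorem, the given set is homeomorphic to a finite simplicial complex. In the coordinates $Y_i=(X_i+1)/2\in[0,1]$, the complex is defined by $\sum_iY_i=1$ and $\prod_{i\in G}Y_i=0$ for all non-faces $G$. Apply Theorem 3.1.

(2) Choose a rational interval $[a-b,a+b]$, $b>0$, containing $\chi$ and no other root of its minimal polynomial $P$. Apply Theorem 3.1 to $P(a+bX)=0$. The unique point of $S_0$ is a rational function of its scenario, and it is mapped to $(\chi-a)/b$. □

The matrices in Theorem 3.1 have some positive off-diagonal entries. For M-matrices we obtain a weaker conclusion.

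**Theorem 3.3.** *Question (P2) is NP-hard for unconstrained problems in which every $Q\in\mathbf Q$ is a strictly diagonally dominant M-matrix.*

**Proof.** We reduce from deciding whether a simple graph on $m$ vertices has a cut with at least $k$ edges. Let $\Lambda$ be its Laplacian, and let $P=\operatorname{diag}(p)$ with $p\in[0,1/2]^m$. In Lemma 2.1, take $a=1$ and
$$E=\begin{pmatrix}I&-P\\-P&I\end{pmatrix}+\alpha\bigl(\operatorname{diag}(\Lambda,-\Lambda)-ee^T\bigr),\quad r=\frac e{8m},\quad f=\binom{-e}{e},\quad c_1=-\frac{\alpha(2k-1)}{24m}.$$
Here $\alpha=\kappa/m^3$ for a small rational absolute constant $\kappa>0$. All members of the resulting interval matrix are strictly diagonally dominant M-matrices.

Put $y_i=1/(1-p_i)$ and $z_i=1/(1+p_i)$. Expansion in $\alpha$ gives
$$e^TE^{-1}f=2\alpha\,y^T\Lambda z+O(\alpha^2m^3)=-2\alpha\sum_{\text{edges }il}\frac{(p_i-p_l)^2}{(1-p_i^2)(1-p_l^2)}+O(\kappa\alpha).$$
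For $p_i=\tanh a_i$, the summand is $\sinh^2(a_i-a_l)$, which is convex. So the sum is maximized at a vertex of the box, where it is one third of the size of the corresponding cut. Choose $\kappa$ so that the error is less than $\alpha/3$ in absolute value. By (2), some scenario has $x_1\le0$ exactly when a cut with at least $k$ edges exists. □

## §4 Computing the exact bounds when the center is diagonal

In this section, problem (1) is unconstrained, $n\ge2$, $Q_c$ is diagonal, and every symmetric $Q\in\mathbf Q$ is positive definite. The vector $\mathbf c$ is an arbitrary interval vector.

Fix an index $i$. Delete row and column $i$ from $\underline Q$ to obtain $B$. Delete entry $i$ from $(Q_\Delta)_{\cdot,i}$ and from $|c_c|+c_\Delta$ to obtain $\rho$ and $\beta$, respectively. The matrix $B$ is positive definite with nonpositive off-diagonal entries, so all its principal submatrices have nonnegative inverses. For $s,t\in\mathbb R$, define
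$$w(s)=\arg\min_{w\ge0}\bigl\{\tfrac12w^TBw-(\beta+s\rho)^Tw\bigr\},\qquad\Gamma(t)=\int_0^1\rho^Tw(2t\xi)\,d\xi.$$

**Theorem 4.1.** *Under these assumptions, $\overline x_i$ is the unique solution $t$ of*
$$\min\{\underline Q_{ii}\,t,\ \overline Q_{ii}\,t\}+\underline c_i=\Gamma(t).\tag{14}$$
*The number $-\underline x_i$ is the unique solution of the same equation with $\underline c_i$ replaced by $-\overline c_i$.*

*Each bound has degree at most two over $\mathbb Q$. It can be computed with $O(n^3)$ operations on rationals of polynomial size and at most one square root.*

**Proof.** Replacing $\mathbf c$ by $-\mathbf c$ replaces $S$ by $-S$ and preserves $\Gamma$. It therefore suffices to treat $\overline x_i$, and we may take $i=1$.

Write a scenario as in Lemma 2.1. The blocks $a,c_1,r,E,f$ vary independently, and $r$ ranges over $|r|\le\rho$. By (2),
$$\Delta\,(x_1-t)=r^TE^{-1}(f+tr)-at-c_1.$$
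Since $\Delta>0$, the maximum $\Psi(t)$ of the right-hand side over all scenarios is positive, zero or negative according as $t<\overline x_1$, $t=\overline x_1$ or $t>\overline x_1$. Thus (14) follows once we prove
$$\max_{E,f}\ \max_{|r|\le\rho}\ r^TE^{-1}(f+tr)=\Gamma(t).\tag{15}$$

There is an admissible $f=T_z\beta$ with $z\in\{\pm1\}^{n-1}$. As $Q_c$ is diagonal, $E=T_zBT_z$ is admissible too. For this pair, the inner maximum is the same as for $(B,\beta)$. It remains to show that the inner maximum is always at most $\Gamma(t)$, with equality for $(B,\beta)$. We use the inequality
$$(B|v|)_j\le\operatorname{sgn}(v_j)(Ev)_j,\tag{16}$$
which holds for every vector $v$ and every admissible $E$.

*Case $t\ge0$.* For $s\ge0$ we have $w(s)=B^{-1}(\beta+s\rho)$, so $\Gamma(t)=\rho^TB^{-1}(\beta+t\rho)$. By (16), $|E^{-1}(f+tr)|\le B^{-1}(\beta+t\rho)$. This gives the upper bound. For $(B,\beta)$, it is attained at $r=\rho$.

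*Case $t<0$.* Fix $E,f$. For $s\ge0$, put
$$\varphi(s)=\max_v\bigl\{f^Tv-\tfrac12v^TEv-s\rho^T|v|\bigr\}.$$
The maximizer $v(s)$ is unique and continuous in $s$, so $\varphi'(s)=-\rho^T|v(s)|$. Since $\rho^T|v|=\max_{|r|\le\rho}r^Tv$, the minimax theorem gives
$$\varphi(s)=\min_{|r|\le\rho}\tfrac12(f-sr)^TE^{-1}(f-sr)=\varphi(0)-s\max_{|r|\le\rho}r^TE^{-1}\bigl(f-\tfrac s2r\bigr).$$
Taking $s=-2t$, we obtain
$$\max_{|r|\le\rho}r^TE^{-1}(f+tr)=\int_0^1\rho^T|v(-2t\xi)|\,d\xi.\tag{17}$$

We show that $v=v(s)$ and $w=w(-s)$ satisfy $|v|\le w$. If $v_j\ne0$, optimality gives $(Ev)_j=f_j-s\rho_j\operatorname{sgn}v_j$. By (16) and the optimality conditions for $w$,
$$(B|v|)_j\le\beta_j-s\rho_j\le(Bw)_j.$$
Write $d=|v|-w=d^+-d^-$, using positive and negative parts. Then $(Bd)_j\le0$ wherever $d_j^+>0$. Since $d^+$ and $d^-$ have disjoint supports,
$$(d^+)^TBd^+=(d^+)^TBd+(d^+)^TBd^-\le0.$$
Hence $d^+=0$, and (17) is at most $\Gamma(t)$.

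For $(E,f)=(B,\beta)$, replacing $v$ by $|v|$ does not decrease the objective defining $\varphi$. So $v(s)\ge0$, and consequently $v(s)=w(-s)$. This proves (15).

*Computation.* We follow $w(s)$ by the usual parametric complementarity method, cf. [4]. Start at $s=0$, with $G$ the set of all indices. Put
$$w_G(s)=B_{GG}^{-1}(\beta+s\rho)_G,\qquad w_j(s)=0\quad(j\notin G).$$
Decrease $s$ until a component of $w_G$ is about to become negative, delete its index from $G$, and continue.

As $s$ decreases, $w_G$ does not increase. Hence the slacks $(Bw-\beta-s\rho)_j$, $j\notin G$, do not decrease, and the optimality conditions remain satisfied. There are at most $n-1$ deletions, and each update of $B_{GG}^{-1}$ takes $O(n^2)$ operations. All numbers have polynomial size by Cramer's rule.

It follows that $t\,\Gamma(t)=\frac12\int_0^{2t}\rho^Tw(s)\,ds$, and hence $t\Psi(t)$, is piecewise quadratic with $O(n)$ pieces and rational coefficients and breakpoints. The signs of $\Psi$ at zero and at the breakpoints locate the piece containing its unique root. On that piece, we solve a nontrivial equation of degree at most two. □

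## §5 Illustrative examples

**Example 1.** The algebraic identity (7) also holds for $\theta=\tau_0=1/3$. Scaling $v$ by $36$ gives the problem
$$\min\ \tfrac12\sum_{i=1}^4x_i^2-\tfrac35(x_1x_2+x_3x_4)-p\,x_1x_3-q\,x_2x_4+5x_1-15x_2-3x_3+9x_4.$$
Let $p,q\in[0,1/5]$. The minimizer satisfies
$$3x_1-x_2=-\frac32+\frac{3(3\tau-1)^2}{2(1-\tau^2)},\qquad\tau=\frac{p+q}{16/25+pq}.$$
The least value $-3/2$ is attained exactly on the hyperbolic arc $3(p+q)=16/25+pq$. The four endpoint scenarios have $\tau\in\{0,5/16,10/17\}$, so none of them is extremal.

**Example 2.** Consider
$$\min\ \tfrac12x_1^2+\tfrac12x_2^2+[-\tfrac12,\tfrac12]\,x_1x_2-2x_1-x_2.$$
For $i=1$, we have $B=\beta=1$, $\rho=1/2$ and $w(s)=\max\{0,1+s/2\}$. Hence
$$\Gamma(t)=\tfrac12+\tfrac t4\quad(t\ge-1),\qquad\Gamma(t)=-\tfrac1{4t}\quad(t\le-1).$$
Solving $t-2=\Gamma(t)$ and $t+2=\Gamma(t)$ gives
$$[\underline x_1,\overline x_1]=\bigl[1+\tfrac{\sqrt3}2,\ \tfrac{10}3\bigr].$$
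The vector $x^*=(6/5,8/5)^T$ is therefore not weakly optimal, although the interval vector $\mathbf Qx^*+c$ contains zero. It solves $Qx+c=0$ only for $Q_{12}=1/2$, $Q_{21}=-1/2$. Thus a test that treats the components of the gradient as independent, as in [17, Theorem 3.2], can accept vectors that are optimal for no scenario.

## §6 Conclusion

For an unconstrained IvCQP problem, a fully given vector can be checked by one linear system, whereas checking a single coordinate is ∃ℝ-complete. This remains true for inverse nonnegative Hessians close to the identity, where the bounds would be polynomially computable if the entries varied independently. For unconstrained positive definite problems with a diagonal center, the exact bounds are polynomially computable and have degree at most two.

Two questions remain open. For M-matrices we have proved only NP-hardness, and we do not know whether the problem is ∃ℝ-complete. We also do not know whether Theorem 4.1 extends to problems with the constraint $x\ge0$.

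## References

[1] M Abrahamsen, A Adamaszek, T Miltzow. *The art gallery problem is ∃ℝ-complete*, J ACM, 2022, 69(1): Article 4.

[2] G Alefeld, V Kreinovich, G Mayer. *On the shape of the symmetric, persymmetric, and skew-symmetric solution set*, SIAM J Matrix Anal Appl, 1997, 18(3): 693-705.

[3] G Alefeld, V Kreinovich, G Mayer. *The shape of the solution set for systems of interval linear equations with dependent coefficients*, Math Nachr, 1998, 192: 23-36.

[4] R W Cottle. *Monotone solutions of the parametric linear complementarity problem*, Math Program, 1972, 3: 210-224.

[5] M Hladík. *Description of symmetric and skew-symmetric solution set*, SIAM J Matrix Anal Appl, 2008, 30(2): 509-521.

[6] M Hladík. *Interval convex quadratic programming problems in a general form*, Cent Eur J Oper Res, 2017, 25(3): 725-737.

[7] M Hladík. *An overview of polynomially computable characteristics of special interval matrices*, arXiv:1711.08732.

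[8] J R Kuttler. *A fourth-order finite-difference approximation for the fixed membrane eigenproblem*, Math Comp, 1971, 25: 237-256.

[9] W Li, M Xia, H Li. *Some results on the upper bound of optimal values in interval convex quadratic programming*, J Comput Appl Math, 2016, 302: 38-49.

[10] N E Mnëv. *The universality theorems on the classification problem of configuration varieties and convex polytopes varieties*, In: Topology and Geometry – Rohlin Seminar, Lecture Notes in Math 1346, Springer, 1988, 527-543.

[11] A Neumaier. *Interval Methods for Systems of Equations*, Cambridge University Press, 1990.

[12] S Ning, R B Kearfott. *A comparison of some methods for solving linear interval equations*, SIAM J Numer Anal, 1997, 34(4): 1289-1305.

[13] M Rada, M Hladík, E Garajová. *Testing weak optimality of a given solution in interval linear programming revisited: NP-hardness proof, algorithm and some polynomially-solvable cases*, Optim Lett, 2019, 13(4): 875-890.

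[14] J Rohn. *Cheap and tight bounds: the recent result by E. Hansen can be made more efficient*, Interval Comput, 1993, (4): 13-21.

[15] J Rohn. *Linear interval equations: computing enclosures with bounded relative overestimation is NP-hard*, In: Applications of Interval Computations, Kluwer, 1996, 81-89.

[16] S P Shary, B Moradi. *Solving interval linear least squares problems by PPS-methods*, arXiv:2001.07146.

[17] M Xia, M Li, B Zhang, H Li. *Checking weak and strong optimality of the solution to interval convex quadratic program*, Appl Math J Chinese Univ, 2021, 36(2): 172-186.
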